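\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\ci{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}

\title{Stability in Undirected and Bidirected Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphical model is specified by exact conditional independences, whereas data can certify only approximate ones. Call the model of a fixed graph \emph{stable} if every distribution on finite alphabets that nearly satisfies its global Markov property is close in total variation to one that satisfies it exactly, uniformly in the sizes of the alphabets. We determine all stable undirected models and all stable bidirected models. First, an undirected model is stable if and only if its graph is chordal. On every other graph there are distributions whose conditional mutual informations along the graph tend to zero while their distance from the model tends to one. Second, a bidirected model is stable if and only if the complement of its graph is a sun-free Meyniel graph, meaning that it has no induced sun and that each of its odd cycles of length at least five has two or more chords. Third, it follows that stability is not preserved, in either direction, by the duality between the two classes of models. All undirected trees are stable, but a bidirected tree is stable only if its diameter is at most three. The four-cycle is stable as a bidirected graph and unstable as an undirected one.
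\end{abstract}

\section{Introduction}

A graphical model describes a random vector $\mathbf X=\{X_v\}_{v\in V}$ through a graph $\G=(V,E)$. In the undirected model, two sets of variables are independent given any set that separates them. In the bidirected model, two sets of variables are marginally independent when no edge joins them \citep{Kauermann,Lauritzen,DR}. The two Markov properties are exchanged by complementing the conditioning set. \citet{MRR} use this duality to transfer results on Markov properties and faithfulness from one class to the other, and they propose it as a general route to the theory of bidirected graphs. The duality acts on sets of independence statements, and it is known not to preserve the closed cone of entropy functions \citep{Kaced}.

The statements that define either model can never be verified exactly. At best one learns that certain conditional mutual informations are small. To adopt the model on such evidence is to assume that a nearly Markov distribution lies near a Markov one. For fixed finite alphabets this follows from compactness. Compactness gives no control, however, when the variables are finely discretized or when each vertex carries many measurements. We therefore ask for which graphs the conclusion holds uniformly in the alphabets, and whether duality transfers the answer.

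For chordal undirected graphs a positive answer is folklore, and follows from the junction tree factorization \citep{Lauritzen}. \citet{Kenig} studies when approximate independence statements imply other approximate statements, which is a different question from closeness to the model. The closest work on the bidirected side concerns no-signalling strategies. A nearly no-signalling strategy for two players can be corrected at a cost that does not depend on the alphabets \citep{Holenstein,Ito}. For more players, \citet{BFS} obtain a correction whose cost depends on the game, and \citet{HY} give a three-player game with correlated questions for which no-signalling parallel repetition fails. We know of no earlier classification for either class of graphs.

This paper gives both classifications, for finite alphabets and the global Markov properties. First, the chordal graphs are the only stable undirected graphs, and on all others stability fails as badly as it can (Theorem~\ref{thm:un}). Second, a bidirected graph is stable exactly when its complement is a sun-free Meyniel graph (Theorem~\ref{thm:bi}). The obstructions come from rare events, which an approximate independence ignores but an exact one constrains. Showing that there are no other obstructions takes a convexity argument for bipartite complements and a decomposition theorem from the theory of perfect graphs. Third, neither class of stable graphs contains the other, and they differ already on trees (Example~\ref{ex:trees}).

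Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:stab} defines stability and states the results. Undirected graphs are treated in Section~\ref{sec:un}. Section~\ref{sec:obs} constructs the bidirected obstructions, and Section~\ref{sec:suff} shows that they are the only ones. A graph-theoretic lemma is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conditional Independence}

Each element $v$ of a finite set $V$ has a finite alphabet, and a \emph{law} is a probability distribution $p$ on the product of the alphabets. Zero probabilities and one-letter alphabets are allowed. We write $AB$ for $A\cup B$, $p_A$ for the marginal on $A$, and $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$.

A \emph{relation} is a set of triples $(A,B|C)$ of disjoint subsets of $V$, with $A$ and $B$ nonempty. The relation $[p]$ consists of the triples for which $X_A\ci X_B\,|\,X_C$ under $p$. The \emph{dual} of a relation $\mathcal L$ is
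\[
\mathcal L^\rceil=\{(A,B|V\setminus ABC):(A,B|C)\in\mathcal L\}.
\]
The \emph{defect} of a triple under $p$ is
\[
\Delta_p(A,B|C)=\|p_{ABC}-p_{AC}\,p_{B|C}\|.
\]
By Pinsker's inequality, $2\Delta_p^2$ is at most the conditional mutual information $I_p(A,B|C)$. Our positive results assume only that $\Delta_p$ is small, and our counterexamples make $I_p$ small. The classifications are therefore the same for both measures.

If $(A,B|C)\in[q]$, then comparing $p_{ABC}$ in turn with $q_{AC}q_{B|C}$, $p_{AC}q_{B|C}$ and $p_{AC}p_{B|C}$ gives
\begin{equation}\label{eq:easy}
\Delta_p(A,B|C)\le4\|p-q\|.
\end{equation}

\subsection{Graphical Models and Global Markov Properties}

Let $[\G]$ be the set of triples $(A,B|S)$ such that $S$ separates $A$ from $B$ in $\G$. A law $p$ is \emph{undirected Markov} for $\G$ if $[\G]\subseteq[p]$, and \emph{bidirected Markov} if $[\G]^\rceil\subseteq[p]$.

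The bidirected property is easiest to handle in the complement $H$ of $\G$. A set $S$ is \emph{complete} to a disjoint set $T$ if all edges between them are present, and \emph{anticomplete} to $T$ if none is. A \emph{join} of $H$ is a pair $(S,T)$ of nonempty sets with $S$ complete to $T$. Call $p$ \emph{$H$-independent} if $X_S\ci X_T$ for every join of $H$.

\begin{lemma}\label{lem:join}
Let $H$ be the complement of $\G$. Every join $(S,T)$ of $H$ gives a triple $(S,T|\emptyset)\in[\G]^\rceil$. Conversely, for each $(A,B|C)\in[\G]^\rceil$ there is a join $(S,T)$ such that, for all $p$,
\[
\Delta_p(A,B|C)\le4\Delta_p(S,T|\emptyset),\qquad I_p(A,B|C)\le I_p(S,T|\emptyset).
\]
In particular, $p$ is bidirected Markov for $\G$ if and only if it is $H$-independent.
\end{lemma}
\begin{proof}
The two sides of a join are separated in $\G$ by $V\setminus ST$. If $V\setminus ABC$ separates $A$ from $B$, let $S$ be the union of the components of $\G[ABC]$ that meet $A$, and let $T=ABC\setminus S$. Then $(S,T)$ is a join and $B\subseteq T$. The first bound is \eqref{eq:easy} with $q=p_S\otimes p_T$, and the second is the chain rule.
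\end{proof}

We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods of $v$. The chain rule also gives the following fact. If $(S,T)$ is a join and $T$ is a clique, then
\begin{equation}\label{eq:clique}
I_p(S,T|\emptyset)\le\sum_{t\in T}I_p(t,N(t)|\emptyset).
\end{equation}

\subsection{Additional Graph Classes}

A \emph{hole} is an induced cycle of length at least four, and a graph without holes is \emph{chordal}. A \emph{cap} is a hole together with a vertex, its \emph{apex}, whose neighbours on the hole are exactly two consecutive vertices. A graph is \emph{Meyniel} if each of its odd cycles of length at least five has at least two chords \citep{Meyniel}. Equivalently, it has no odd hole and no cap.

For $k\ge3$, a \emph{$k$-sun} consists of a clique of \emph{inner} vertices $c_1,\dots,c_k$ and of \emph{outer} vertices $o_1,\dots,o_k$, where $o_j$ is adjacent exactly to $c_j$ and $c_{j+1}$, with indices modulo $k$. A graph is \emph{sun-free} if it has no induced sun. A vertex $v$ is \emph{simple} if the sets $N[u]$, $u\in N(v)$, are linearly ordered by inclusion. The neighbours of a simple vertex form a clique.

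An \emph{amalgam} is a partition $V=V_1\cup V_2\cup K$ with $|V_1|,|V_2|\ge2$, together with nonempty sets $A_i\subseteq V_i$, satisfying two conditions. The edges between $V_1$ and $V_2$ are exactly the pairs in $A_1\times A_2$, and $K$ is a possibly empty clique complete to $A_1\cup A_2$.

We use two published theorems.

\begin{thm}[\citet{Farber}]\label{thm:farber}
Every nonempty sun-free chordal graph has a simple vertex.
\end{thm}

\begin{thm}[\citet{CCKV}, extending \citet{BF}]\label{thm:cckv}
A connected graph with no cap and no amalgam is either chordal, or a $2$-connected triangle-free graph together with at most one further vertex, adjacent to all the others.
\end{thm}

\section{Stability}\label{sec:stab}

For a relation $\mathcal L$, let $d(p,\mathcal L)$ be the infimum of $\|p-q\|$ over all laws $q$ on the alphabets of $p$ with $\mathcal L\subseteq[q]$. Put
\[
\omega_{\mathcal L}(\delta)=\sup\{d(p,\mathcal L):\Delta_p\le\delta\text{ on every triple of }\mathcal L\},
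\]
where the supremum runs over all laws on all finite alphabets. We call $\mathcal L$ \emph{stable} if $\omega_{\mathcal L}(\delta)\to0$ as $\delta\to0$. Stability is thus a qualitative converse of \eqref{eq:easy}.

\begin{thm}\label{thm:un}
The undirected model $[\G]$ is stable if and only if $\G$ is chordal. If $\G$ is chordal, then $\omega_{[\G]}(\delta)\le|V|\delta$. Otherwise there is a sequence of laws $p$ along which $I_p\to0$ on every triple of $[\G]$ and $d(p,[\G])\to1$.
\end{thm}

\begin{thm}\label{thm:bi}
The bidirected model $[\G]^\rceil$ is stable if and only if the complement of $\G$ is a sun-free Meyniel graph. In that case there are $C,c>0$, depending only on $\G$, such that
\[
\omega_{[\G]^\rceil}(\delta)\le C(\log 1/\delta)^{-c}\qquad(0<\delta<\tfrac12).
\]
Otherwise there is a sequence of laws $p$ along which $I_p\to0$ on every triple of $[\G]^\rceil$ and $d(p,[\G]^\rceil)$ stays bounded away from zero.
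\end{thm}

On fixed alphabets, $I_p$ and $d(p,\mathcal L)$ are continuous in $p$. The counterexamples in both theorems may therefore be taken strictly positive.

\begin{example}\label{ex:trees}
Every tree is chordal, so its undirected model is stable. A tree of diameter at least four contains an induced path on five vertices, whose complement is a cap, so its bidirected model is unstable. The complement of a tree of diameter at most three is a clique plus at most two nonadjacent vertices, and it has no three pairwise nonadjacent vertices. It is therefore chordal and sun-free, and the bidirected model is stable.

In the other direction, every graph covered by two cliques has a bipartite complement, and hence a stable bidirected model. The four-cycle is such a graph, and its undirected model is unstable.
\end{example}

We record two standard coupling lemmas. Similar arguments underlie the two-player results of \citet{Holenstein} and \citet{Ito}.

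\begin{lemma}\label{lem:couple}
Let $Y,Z\subseteq V$ be disjoint, and let $r$ be a law on $YZ$ with $r_Z=p_Z$. One can replace $X_Y$ by a random function of $X_{YZ}$, changing it with probability $\|p_{YZ}-r\|$, so that the marginal on $YZ$ becomes $r$.
\end{lemma}
\begin{proof}
For each value of $X_Z$, use a maximal coupling of $p_{Y|Z}$ and $r_{Y|Z}$.
\end{proof}

When $Y$ is a single vertex and $Z=\emptyset$, we call this operation a \emph{local adjustment}. Local adjustments preserve $H$-independence.

\begin{lemma}\label{lem:two}
Let $V=U_1\cup U_2$, and let $r^1,r^2$ be laws on $U_1,U_2$ with the same marginal on $U_1\cap U_2$. If $\|p_{U_i}-r^i\|\le\varepsilon$ for $i=1,2$, then there is a law $q$ with $q_{U_i}=r^i$ and $\|p-q\|\le3\varepsilon$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:couple} first with $(Y,Z)=(U_1,\emptyset)$, and then with $(Y,Z)=(U_2\setminus U_1,U_1\cap U_2)$.
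\end{proof}

\section{Stability and the Undirected Markov Property}\label{sec:un}

We begin with the folklore direction.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:un}, chordal graphs}]
Order the maximal cliques $C_1,\dots,C_m$, where $m\le|V|$, along a junction tree. Put $U_j=C_1\cup\dots\cup C_j$ and $S_j=C_j\cap U_{j-1}$. Then $S_j$ separates $C_j\setminus S_j$ from $U_{j-1}\setminus S_j$. The law $q=p_{C_1}\prod_{j\ge2}p_{C_j\setminus S_j|S_j}$ factorizes over cliques, so it is undirected Markov \citep{Lauritzen}. If all defects are at most $\delta$, then $\|p_{U_j}-q_{U_j}\|\le\|p_{U_{j-1}}-q_{U_{j-1}}\|+\delta$. Hence $\|p-q\|\le|V|\delta$.
\end{proof}

In the counterexample, two vertices of a hole see different parts of a string. One exact independence forces them, on occasion, to miss the same letter. The other independence cannot tolerate this.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:un}, non-chordal graphs}]
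Choose a hole and two nonadjacent vertices $a,c$ on it. Let $B,B'$ be the two arcs strictly between $a$ and $c$. Give the vertices off the hole one-letter alphabets.

Take a projective plane of prime order $\ell$, with $n=\ell^2+\ell+1$ points and $n$ lines. Let $\mathcal I$ be the set of incident point--line pairs $(s,t)$, which has density $\tau=(\ell+1)/n$. All singular values of the incidence matrix other than the largest equal $\sqrt\ell$. So for real vectors $x,y$,
\begin{equation}\label{eq:mix}
\sum_{s,t}x_sy_t\le\frac1\tau\Big(\sum_{(s,t)\in\mathcal I}x_sy_t+\sqrt\ell\,\|x\|_2\|y\|_2\Big).
\end{equation}

Let $L=\ell^2$ and $\mathcal W=\{1,\dots,L\}^{\mathcal I}$. To a point $s$, a line $t$ and a string $w\in\mathcal W$, associate the following configuration.
\begin{itemize}
\item Every vertex of $BB'$ takes the value $w$.
\item $X_a$ consists of $s$ and the coordinates of $w$ that do not involve the point $s$.
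\item $X_c$ consists of $t$ and the coordinates of $w$ that do not involve the line $t$.
\end{itemize}
Let $p$ be uniform on the configurations with $(s,t)\notin\mathcal I$.

Consider a triple of $[\G]$ with separator $S$. If $S$ meets $BB'$, then $X_S$ determines $w$, and the conditional mutual information is at most the mutual information of $s$ and $t$, which is $-\log(1-\tau)$. If $S$ contains $a$ and $c$, then $X_S$ determines every variable. In the remaining case the hole minus $S$ is connected, so one side of the triple is constant. Thus $I_p\to0$ on $[\G]$ as $\ell\to\infty$.

Now let $q$ be any undirected Markov law. Write $q(s,t,w)$ for its mass on the configuration associated with $(s,t,w)$, whether or not $s$ and $t$ are incident. Since $X_a\ci X_c\,|\,X_{BB'}$, for each $w$ the matrix $\sqrt{q(s,t,w)}$ has the form $x_sy_t$. Apply \eqref{eq:mix}, sum over $w$, and use the Cauchy--Schwarz inequality:
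\begin{equation}\label{eq:un1}
\sum_{s,t,w}\sqrt{q(s,t,w)}\le\frac1\tau\Big(\sum_{(s,t)\in\mathcal I}\sum_w\sqrt{q(s,t,w)}+\sqrt{\ell|\mathcal W|}\Big).
\end{equation}

Group the configurations with $(s,t)\in\mathcal I$ by the value of $(X_a,X_c)$. There are $\tau n^2|\mathcal W|/L$ groups, and the strings in one group differ only in the coordinate $(s,t)$. Since $X_B\ci X_{B'}\,|\,X_{ac}$, the masses in a group have the form $\pi\beta(w)\beta'(w)$. Here $\pi$ is the probability of that value of $(X_a,X_c)$, and $\beta,\beta'$ each sum to at most one. The square roots of the masses in a group therefore sum to at most $\sqrt\pi$. Hence the double sum in \eqref{eq:un1} is at most $(\tau n^2|\mathcal W|/L)^{1/2}$.

Each atom of $p$ has mass $((1-\tau)n^2|\mathcal W|)^{-1}$, so
\[
1-\|p-q\|\le\sum_x\sqrt{p(x)q(x)}\le\frac1{\sqrt{1-\tau}}\Big(\frac1{\sqrt{\tau L}}+\frac{\sqrt\ell}{\ell+1}\Big)=O(\ell^{-1/2}).\qedhere
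\]
\end{proof}

\section{Stability, Odd Cycles, and Suns}\label{sec:obs}

From now on we work in the complement $H$ of $\G$. Call $H$ an \emph{obstruction} if there is a sequence of laws whose mutual informations tend to zero on all joins of $H$, and whose distance from the $H$-independent laws stays bounded away from zero. A graph with an induced obstruction is itself an obstruction, since the other vertices can be given one-letter alphabets. By Lemma~\ref{lem:join}, the next two lemmas prove the negative half of Theorem~\ref{thm:bi}. Constants in $O(\cdot)$ depend only on $H$.

\begin{lemma}\label{lem:odd}
Every graph that is not Meyniel is an obstruction.
\end{lemma}
\begin{proof}
Such a graph contains an odd hole or a cap on an even hole. So we may assume that $H$ consists of a cycle $z,u_1,\dots,u_{2m}$ with $m\ge2$, and possibly the chord $u_1u_{2m}$. Let $i,i'\in\{1,\dots,n\}$ and $x\in\{0,1\}^n$ be independent and uniform. Let $p$ be the law of
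\[
X_z=x,\quad X_{u_1}=i,\quad X_{u_{2m}}=i',\quad
X_{u_j}=\begin{cases}(i,x_i),&j\text{ odd},\\(i',x_{i'}),&j\text{ even},\end{cases}\quad(1<j<2m).
\]

A join that avoids $z$ has odd-indexed vertices on one side and even-indexed vertices on the other. Its mutual information is at most that of $(i,x_i)$ and $(i',x_{i'})$, which is $(\log2)/n$. In a join that contains $z$, the side opposite to $z$ is $\{u_1\}$, $\{u_{2m}\}$ or $\{u_1,u_{2m}\}$. These joins are exactly independent, because $i\ci(x,i')$, $i'\ci(x,i)$ and $(i,i')\ci x$.

Let $q$ be $H$-independent with $\|p-q\|=\varepsilon$. After local adjustments, $q$ has the same one-vertex marginals as $p$, and $\|p-q\|=O(\varepsilon)$. Write $x$ for $X_z$, write $i_j$ for the index held by $u_j$, and write $b_j$ for its bit if it has one. Put $E_j=\{i_j=i_{j+1}\}$ for $1\le j<2m$, and $E_0=E_{2m}=\emptyset$. Define the events
\[
F_1=\{b_2\ne x_{i_2}\},\qquad F_{2m}=\{b_{2m-1}\ne x_{i_{2m-1}}\}.
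\]
For $1<j<2m$, let $F_j$ be the event that $u_{j-1}$ and $u_{j+1}$ hold different indices, or that both hold bits and the bits differ. Each $F_j$ is null under $p$, so $q(F_j)=O(\varepsilon)$.

The event $F_j$ and the indices $i_{j\pm1}$ are determined by $X_{N(u_j)}$. Under $q$, the index $i_j$ is uniform and independent of $X_{N(u_j)}$. Hence $q(F_j\cap(E_{j-1}\cup E_j))\le2q(F_j)/n$. The union $F$ of these $2m$ events therefore has probability $O(\varepsilon/n)$.

On $E_2\setminus F$, moving along the path shows that all of $E_1,\dots,E_{2m-1}$ occur and that no $F_j$ does. Consequently
\[
b_2=x_{i_2}=x_{i_{2m-1}}=b_{2m-1}=\dots=b_3 .
\]
But $X_{u_2}$ and $X_{u_3}$ are independent and uniform under $q$, so $q(E_2\cap\{b_2\ne b_3\})=1/(2n)$. Thus $1/(2n)=O(\varepsilon/n)$, and $\varepsilon$ is bounded below independently of $n$.
\end{proof}

The next construction hides an unsatisfiable cycle of parity constraints inside a rare event. Inconsistent cycles of marginals go back to \citet{Vorobev}, and one also underlies the game of \citet{HY}.

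\begin{lemma}\label{lem:sun}
Every sun is an obstruction.
\end{lemma}
\begin{proof}
Let the inner vertices $c_1,\dots,c_k$ hold independent uniform elements $i_1,\dots,i_k$ of $\mathbb Z_n$. Put $i=(i_1,\dots,i_k)$ and $\mathcal T=\{t\in\mathbb Z_n^k:\sum_jt_j=0\}$. Let $t^j$ be the element of $\mathcal T$ that agrees with $i$ outside coordinate $j$. It does not depend on $i_j$.

The outer vertex $o_j$ holds a table $y_j:\mathcal T\to\{0,1\}$. Consider the events
\[
C_1=\{y_k(t^1)\ne y_1(t^1)\},\qquad C_j=\{y_{j-1}(t^j)=y_j(t^j)\}\quad(2\le j\le k).
\]
The event $C_j$ is determined by $X_{N(c_j)}$. If $i\notin\mathcal T$, the $t^j$ are distinct, and we draw the tables uniformly subject to $C_1,\dots,C_k$. If $i\in\mathcal T$, all the $t^j$ equal $i$, so the $k$ events are incompatible, and we draw the tables uniformly subject to $C_2,\dots,C_k$. This defines $p$.

For $j\ne1$ and every $i$, the pair $(y_{j-1},y_j)$ is uniform subject to $C_j$. Hence $X_{c_j}\ci X_{N(c_j)}$. The pair $(y_k,y_1)$ is uniform subject to $C_1$ when $i\notin\mathcal T$, and uniform subject to its complement when $i\in\mathcal T$. So $I_p(c_1,N(c_1)|\emptyset)$ is the entropy of a coin with bias $1/n$. Outer vertices are pairwise nonadjacent, so one side of every join consists of inner vertices. By \eqref{eq:clique}, the mutual informations of all joins tend to zero.

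Let $q$ be $H$-independent with $\|p-q\|=\varepsilon$, and adjust it locally so that each $i_j$ is uniform. Under $q$, the event $\{i\in\mathcal T\}$ then has probability $1/n$ and is independent of each $C_j$. Some $C_j$ fails whenever it occurs, so $\sum_j(1-q(C_j))\ge1$. The same sum under $p$ equals $1/n$. Hence $1-1/n=O(\varepsilon)$.
\end{proof}

\begin{rem}
For $k=3$, read the indices as the questions and the tables as the answers of three players, with the referee checking a random $C_j$. The questions are independent and uniform. No-signalling strategies win with probability at most $2/3$. Yet as $n\to\infty$, strategies whose average signalling tends to zero win with probability tending to one.
\end{rem}

\section{Stability and the Bidirected Markov Property}\label{sec:suff}

Call a law \emph{$\delta$-independent} for $H$ if every join of $H$ has defect at most $\delta$. Call $H$ \emph{repairable} if there are $C,c>0$ such that, for $0<\delta<\frac12$, every $\delta$-independent law is within $C(\log1/\delta)^{-c}$ of an $H$-independent law on the same alphabets. By Lemma~\ref{lem:join}, it remains to show that sun-free Meyniel graphs are repairable.

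In proofs of repairability, $p$ denotes a $\delta$-independent law. The symbol $\approx$ means that the distance obeys a bound of the above form, with constants depending only on the graph.

\subsection{The Chordal Case}

\begin{lemma}\label{lem:chordal}
Every sun-free chordal graph $H$ is repairable.
\end{lemma}
\begin{proof}
We use induction on $|V|$. By Theorem~\ref{thm:farber}, there is a vertex $v$ whose neighbours $u_1,\dots,u_k$ satisfy $N[u_1]\subseteq\dots\subseteq N[u_k]$. Let $r\approx p_{V\setminus v}$ be $(H-v)$-independent. Put $Y_j=N[u_j]\setminus\{u_j,\dots,u_k\}$ for $j\le k$, and $Y_{k+1}=V$. For $j\le k$ we have $v\in Y_j\subseteq N(u_j)$ and $Y_j\cup\{u_j\}\subseteq Y_{j+1}$.

We construct laws $q^j\approx p_{Y_j}$ that agree with $r$ on $Y_j\setminus v$. Lemma~\ref{lem:couple} supplies $q^1$. Given $q^j$, we have $q^j\otimes r_{u_j}\approx p_{Y_ju_j}$. This product agrees with $r$ off $v$, because $X_{u_j}\ci X_{Y_j\setminus v}$ under $r$. Lemma~\ref{lem:two} now gives $q^{j+1}$ with marginals $q^j\otimes r_{u_j}$ and $r_{Y_{j+1}\setminus v}$.

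Let $q=q^{k+1}$. Under $q$, the variables $X_{Y_j},X_{u_j},\dots,X_{u_k}$ are mutually independent, so $X_{u_j}\ci X_{N(u_j)}$ for each $j$. Joins that avoid $v$ are independent because $q_{V\setminus v}=r$. In a join that contains $v$, the opposite side is a subset of the clique $N(v)$, and \eqref{eq:clique} applies.
\end{proof}

\subsection{The Bipartite Case}

On a long even hole the maximal joins overlap cyclically, and the preceding method is not available. We first pass from closeness on average to closeness at every point.

\begin{lemma}\label{lem:upgrade}
Let $\mathcal B$ be a family of $k\ge1$ subsets of $V$, let $0<\gamma<1$, and let $\delta\le\gamma e^{-4k/\gamma}/(6k^2)$. Suppose that laws $p$ and $m$ satisfy $\|p_B-m_B\|\le\delta$ for all $B\in\mathcal B$. Then there is a nonnegative measure $q$ such that
\[
\sum_x|q(x)-p(x)|\le\gamma\qquad\text{and}\qquad|q_B-m_B|\le\gamma m_B\ \text{ pointwise, for all }B\in\mathcal B.
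\]
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of nonnegative measures satisfying the first condition. Suppose that none of them satisfies the second. Separating two compact convex sets, we obtain functions $g_B(x_B)$ such that
\[
\langle q-m,h\rangle<-\gamma\sigma\quad\text{for all }q\in\mathcal K,\qquad\text{where }h=\sum_Bg_B,\quad\sigma=\sum_B\langle m,|g_B|\rangle .
\]
Rescale the functions, by $1/\sigma$ if $\sigma>0$ and by a large constant if $\sigma=0$. Then $\sigma\le1$, and $\langle q-m,h\rangle<-\gamma$ on $\mathcal K$.

Put $\phi(M)=\sum_Bm(|g_B|>M)$. Since $\int_0^\infty\phi=\sigma\le1$, there is $M\in[1,e^{4k/\gamma}]$ with $M\phi(M)\le\gamma/(4k)$. Let $Z=\{\max_B|g_B|>M\}$, and let $q$ equal $m$ on $Z$ and $p$ off $Z$. Then
\[
\sum_x|q(x)-p(x)|\le p(Z)+m(Z)\le2\phi(M)+k\delta\le\gamma,
\]
so $q\in\mathcal K$.

Let $\tilde g_B$ be $g_B$ truncated to $[-M,M]$. Since $h=\sum_B\tilde g_B$ off $Z$,
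\begin{align*}
\langle q-m,h\rangle&=\sum_B\langle p-m,\tilde g_B\rangle-\sum_B\langle p-m,\tilde g_B1_Z\rangle\\
&\ge-2kM\delta-kM(2\phi(M)+k\delta)\ \ge\ -\gamma/2-3k^2M\delta\ \ge\ -\gamma .
\end{align*}
This is a contradiction.
\end{proof}

Small pointwise errors can be absorbed by erasing coordinates at random. The inclusion--exclusion below is related to the M\"obius parametrization of \citet{DR}, and to the use of aborting strategies by \citet{HK}.

\begin{lemma}\label{lem:bip}
Every bipartite graph $H$ is repairable.
\end{lemma}
\begin{proof}
Let $L,R$ be the two parts, let $n=|V|$, and put $m=p_L\otimes p_R$. Let $\mathcal B$ be the family of sets $A$ such that $A\cap L$ is complete to $A\cap R$, where either part may be empty. This family is closed under taking subsets. Every join has the form $(A\cap L,A\cap R)$, up to order, with $A\in\mathcal B$. Also $\|p_A-m_A\|\le\delta$ on $\mathcal B$.

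We may assume that $\delta$ is small. Take $q$ from Lemma~\ref{lem:upgrade} with $\gamma=O(1/\log(1/\delta))$, and put $t=1-2\gamma^{1/n}>0$. Let $w^A=m_A$ for $A\in\mathcal B$, and $w^A=q_A$ otherwise.

Add a letter $*$ to each alphabet. Define $\tilde q$ by giving the configuration that equals $x_A$ on $A$ and $*$ off $A$ the mass
\[
u^A(x_A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\,t^{|B|}\,(w^B)_A(x_A).
\]
If $A\notin\mathcal B$, then $u^A=t^{|A|}(1-t)^{n-|A|}q_A\ge0$. If $A\in\mathcal B$, then each $(w^B)_A$ is $m_A$ or $q_A$, so
\[
u^A\ge t^{|A|}\big((1-t)^{n-|A|}-2^n\gamma\big)m_A\ge0 .
\]

By M\"obius inversion, $\tilde q(X_A=x_A)=t^{|A|}w^A(x_A)$ whenever $x_A$ contains no $*$. Taking $A=\emptyset$ shows that $\tilde q$ is a law. For $B\in\mathcal B$, these identities with $A\subseteq B$ determine $\tilde q_B$. It is the law obtained from $m_B$ by erasing each coordinate independently with probability $1-t$. Hence $\tilde q$ is $H$-independent.

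Finally, $u^V=t^nw^V$ gives $\|\tilde q-p\|=O(\gamma^{1/n})$. Replacing $*$ by a fixed original letter at each vertex preserves $H$-independence and does not increase this distance.
\end{proof}

\subsection{The General Case}

We now remove holes by a graph operation. A \emph{frame} in $H$ consists of a graph $F$, disjoint nonempty \emph{classes} $A_f\subseteq V$ indexed by the vertices of $F$, and a possibly empty clique $K$ disjoint from $M=\bigcup_fA_f$, subject to the following conditions.
\begin{itemize}
\item[(F1)] For $f\ne g$, the class $A_f$ is complete to $A_g$ if $fg$ is an edge of $F$, and anticomplete to it otherwise. The clique $K$ is complete to $M$.
\item[(F2)] Each component of $H-(M\cup K)$ has neighbours in at most one class.
\item[(F3)] Either $F$ is bipartite and $2$-connected, with at least four vertices, or $F$ is a single edge and every vertex of $M$ has a non-neighbour in its own class.
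\end{itemize}
Assign each component of $H-(M\cup K)$ to the class in which it has neighbours, or to an arbitrary class if there is none. Let $W_f$ be the union of the components assigned to $A_f$. Put $V_f=A_f\cup W_f$, and let $N_f$ be the union of the classes adjacent to $A_f$.

The \emph{split graph} $H'$ is obtained from $H$ by deleting all edges between different classes and adding, for each $f$, a new vertex $z_f$ adjacent exactly to $A_f\cup K$. The sets $V_f\cup\{z_f\}$ are pairwise anticomplete in $H'$. We write
\[
U_f=V_f\cup\{z_f\}\cup K,\qquad M'=M\cup\{z_f:f\in F\}.
\]

\begin{lemma}\label{lem:split}
If the split graph $H'$ of a frame is repairable, then so is $H$.
\end{lemma}
\begin{proof}
Extend $p$ to a law $p'$ on the vertices of $H'$ by setting $X_{z_f}=X_{N_f}$. A join of $H'$ either lies in some $U_f$ or has one side inside $K$. In both cases, replacing each $z_f$ by $N_f$ gives a join of $H$. So $p'$ is $\delta$-independent for $H'$, and there is an $H'$-independent law $r\approx p'$.

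Regard each $X_{A_f}$ as a single variable. By Lemma~\ref{lem:bip}, there is an $F$-independent law $\mu\approx p_M$. Adjust $\mu$ locally so that $\mu_{A_f}=r_{A_f}$ for all $f$. Then adjust $r$ locally at each $z_f$ so that $r_{z_f}=\mu_{N_f}$. Extend $\mu$ to a law $\mu'$ on $M'$ by setting $X_{z_f}=X_{N_f}$. Now $\mu'\approx r_{M'}$. These two laws agree on each $A_f\cup\{z_f\}$, where both are products with the same factors.

\emph{Construction.} Put $\theta=\min(1,\mu'/r_{M'})$, a function of $x_{M'}$, with $\theta=1$ where $r_{M'}$ vanishes. Put $\nu=\mu'-\theta r_{M'}\ge0$, and let $\lambda^f$ be the marginal of the measure $(1-\theta)r$ on $U_f$. Since $X_K\ci X_{M'}$ under $r$, the marginal of $\lambda^f$ on $A_f\cup\{z_f\}\cup K$ is $\nu_{A_fz_f}\otimes r_K$. Define
\begin{equation}\label{eq:glue}
q(x)=\theta(x_{M'})\,r(x)+\nu(x_{M'})\,r_K(x_K)\prod_f\lambda^f(x_{W_f}\mid x_{A_f},x_{z_f},x_K).
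\end{equation}
Then $q_{M'}=\mu'$ and $q_{U_f}=r_{U_f}$ for each $f$. Moreover $\|q-r\|\le\|\mu'-r_{M'}\|$, so $q_V\approx p$. The law $q$ has three properties:
\begin{itemize}
\item[(a)] the variables $X_{A_f}$ are $F$-independent;
\item[(b)] $X_{z_f}=X_{N_f}$ almost surely, and every join of $H'$ inside $U_f$ is independent;
\item[(c)] $X_k\ci X_{N(k)}$ for each $k\in K$, with the neighbourhood taken in $H'$.
\end{itemize}

Only (c) needs proof. Since $M'\subseteq N(k)$, the marginals of both $\theta r$ and $(1-\theta)r$ on $N[k]$ are products of $r_k$ with a measure on $N(k)$. It follows that $\lambda^f(x_{W_f\cap N(k)}\mid x_{A_f},x_{z_f},x_K)$ does not depend on $x_k$. As $r_K$ is a product, both terms of \eqref{eq:glue} have a marginal on $N[k]$ that is a product of $r_k$ with a measure on $N(k)$. So does their sum.

\emph{Verification.} Let $(S,T)$ be a join of $H$. We show that $X_S\ci X_T$ under $q$. If one side lies in $K$, this follows from (c) and \eqref{eq:clique}. So assume that neither side does.

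Suppose that the join meets some $W_f$, say in $S$. Then $T\setminus K$ is a nonempty subset of $V_f$, and hence $S\subseteq V_f\cup N_f\cup K$. If $S$ misses $N_f$, then (b) applies directly. If $S$ meets $N_f$, then $T\subseteq A_f\cup K$. Replacing $S\cap N_f$ by $z_f$ then gives a join inside $U_f$, and (b) applies again.

Otherwise $ST\subseteq M\cup K$. By (c), each vertex of $K$ in the join is independent of all the other vertices of the join together, so we may assume that $ST\subseteq M$. If no class meets both sides, then (a) applies. If $A_f$ meets both sides, then $ST\setminus A_f\subseteq N_f$. By (b), the variables $X_{S\cap A_f}$, $X_{T\cap A_f}$ and $X_{N_f}$ are mutually independent. It remains to treat $(S\setminus A_f,T\setminus A_f)$, and we conclude by induction on $|ST|$.
\end{proof}

The following lemma concerns graphs only. It is proved in the appendix.

\begin{lemma}\label{lem:graph}
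Let $H$ be a sun-free Meyniel graph with a hole. Then $H$ has a frame whose split graph is a sun-free Meyniel graph with fewer holes than $H$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bi}}]
Every sun-free Meyniel graph is repairable, by induction on its number of holes. The base case is Lemma~\ref{lem:chordal}, and Lemmas~\ref{lem:graph} and~\ref{lem:split} give the inductive step. Every other graph is an obstruction, by Lemmas~\ref{lem:odd} and~\ref{lem:sun}. Lemma~\ref{lem:join} translates both statements to $[\G]^\rceil$.
\end{proof}

\section{Conclusions}

We have determined when approximate agreement with a global Markov property forces closeness to the model, uniformly over finite alphabets. The undirected answer is chordality, and the bidirected answer is that the complement be a sun-free Meyniel graph. Dual relations can thus behave in opposite ways under perturbation, even when the graph is a tree.

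Two questions are left open. We do not know whether the logarithmic modulus in Theorem~\ref{thm:bi} can be improved. It enters only through Lemma~\ref{lem:bip}, and the proof of Lemma~\ref{lem:chordal} gives a linear modulus when the complement is chordal and sun-free. We also have not classified the stable graphs that mix directed, bidirected and undirected edges.

\appendix
\section{Additional Proofs}

We prove Lemma~\ref{lem:graph} in three steps. We first find a frame, then find one that avoids a certain configuration, and finally examine its split graph.

\begin{lemma}\label{lem:frame}
Every Meyniel graph $H$ with a hole has a frame.
\end{lemma}
\begin{proof}
Note two consequences of (F3). No vertex of $M$ is adjacent to all other vertices of $M$, and no vertex of $N_f$ is adjacent to all other vertices of $N_f$.

We use induction on $|V|$, and may assume that $H$ is connected. If $H$ has no amalgam, apply Theorem~\ref{thm:cckv}. The triangle-free part has no odd hole, so it is bipartite. It gives a frame with singleton classes, in which $K$ consists of the further vertex if there is one.

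Otherwise take an amalgam, with parts $P_1,P_2$, clique $Q$, and mutually complete sets $B_i\subseteq P_i$. Suppose first that neither $B_i$ is a clique. Move into $Q$ every vertex of $B_i$ that is adjacent to the rest of $B_i$. What remains of $B_1$ and $B_2$ forms a frame with $F$ a single edge.

Suppose now that one of the $B_i$ is a clique, say $B_2$. A \emph{block} is a subgraph induced by $P_i\cup Q\cup\{b\}$, where $\{i,j\}=\{1,2\}$ and $b\in B_j$. Blocks are smaller than $H$, and we claim that every hole lies in one. Consider a hole that meets both $P_1$ and $P_2$. It stays connected when a clique is removed, so it has an edge between $B_1$ and $B_2$. Having no triangle, it then misses $Q$ and contains exactly one vertex $b$ of $B_2$. The rest of the hole is connected, so it lies in $P_1$. This proves the claim.

By induction, some block $P_i\cup Q\cup\{b\}$ has a frame, for which we use the usual notation. In this block $N(b)=B_i\cup Q$, and each vertex of $Q$ is adjacent to all other vertices of $N[b]$. In $H$, all vertices of $B_j$ have the same neighbours outside $P_j$, and $P_j\setminus B_j$ has no neighbours outside $P_j\cup Q$. There are three cases.

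\emph{Case 1: $b\notin M\cup K$.} The neighbours in the block of the vertices of $P_j\setminus\{b\}$ all lie in $N[b]$. So the same classes and clique form a frame of $H$.

\emph{Case 2: $b\in A_f$.} Replace $b$ by $B_j$ in $A_f$. This preserves (F1) and (F3). The set $Q$ misses $N_f$, since a common vertex would be adjacent to all other vertices of $N_f$. So each vertex of $Q$, being adjacent to $b$, lies in $A_f$, in $K$, or in a component with a neighbour in $A_f$. Hence (F2) holds in $H$.

\emph{Case 3: $b\in K$.} Then $M\subseteq B_i\cup Q$. The set $Q$ misses $M$, since a common vertex would be adjacent to all other vertices of $M$. So $B_i$ contains $M$ and is not a clique, and therefore $B_j$ is a clique. Also $Q$ is complete to $M$, so $Q\subseteq K$ by (F2). Replacing $b$ by $B_j$ in $K$ gives a frame of $H$.
\end{proof}

A \emph{bridge} at a class $A_f$ consists of a clique $c_0,\dots,c_{r+1}$, with $r\ge1$, and pairwise nonadjacent further vertices $o_0,\dots,o_r\in W_f$. We require that $c_0,c_{r+1}\in K$, that $c_1,\dots,c_r\in V_f$, and that the neighbours of $o_l$ in the clique be exactly $c_l$ and $c_{l+1}$. A bridge is thus a sun with one outer vertex missing.

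\begin{lemma}\label{lem:bridge}
Every sun-free Meyniel graph $H$ with a hole has a frame without bridges.
\end{lemma}
\begin{proof}
We first make two observations about a bridge at $A_f$ in an arbitrary frame.

\emph{Claim 1. The vertices $c_1,\dots,c_r$ lie in $A_f$.}

Otherwise take a maximal run $c_i,\dots,c_j$ in $W_f$. Then $c_{i-1},\dots,c_{j+1}$, the vertices $o_{i-1},\dots,o_j$, and any vertex of $N_f$ induce a sun.

\emph{Claim 2. If $y\in A_f$ is a non-neighbour of $c_1$, then $y$ is adjacent to $o_0$, to $o_1$, and to every $c_l$ with $l\ne1$.}

By (F1), $y$ is adjacent to $c_0$ and $c_{r+1}$. Suppose that $y$ is not adjacent to $o_0$. Let $c_1,\dots,c_j$ be the maximal initial run of non-neighbours of $y$. If $y$ is adjacent to some $o_l$ with $1\le l\le j$, then $y,o_l,c_l,c_0$ is a hole. It has the apex $o_0$ if $l=1$, and the apex $c_{l-1}$ if $l>1$. If $y$ is adjacent to no such $o_l$, then $c_0,\dots,c_{j+1}$, $o_0,\dots,o_j$ and $y$ induce a sun. Both outcomes are excluded, so $y$ is adjacent to $o_0$.

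For $2\le l\le r$, the vertex $c_l$ is not an apex of the hole $y,o_0,c_1,c_{r+1}$, so it is adjacent to $y$. Finally, $o_1$ is not an apex of the hole $y,o_0,c_1,c_2$, so it too is adjacent to $y$. This proves Claim 2.

\smallskip
Call a vertex set $D$ \emph{admissible} if $|D|\ge2$, both $H[D]$ and its complement are connected, and the set $C(D)$ of vertices complete to $D$ is not a clique. Such sets play the role of the D-structures of \citet{CCKV}. In the situation of Claim 2, the vertices $o_0,c_0,c_2,o_1$ induce a path that is complete to the nonadjacent vertices $c_1$ and $y$. They therefore form an admissible set.

\emph{Suppose that there is no admissible set.} Take the frame of Lemma~\ref{lem:frame}, and suppose that it has a bridge at $A_f$. If $F$ is a single edge, then $c_1$ has a non-neighbour in $A_f$, by Claim 1 and (F3), and we obtain an admissible set. Otherwise $F$ has a vertex $g\ne f$ that is not adjacent to $f$, and any vertex of $A_g$ completes the bridge to a sun. So this frame has no bridge.

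\emph{Suppose that there is an admissible set.} Choose a maximal one, $D$. Let $K$ be the set of vertices of $C(D)$ adjacent to the rest of $C(D)$, and put $A_1=D$ and $A_2=C(D)\setminus K$. Conditions (F1) and (F3) hold with $F$ a single edge.

If (F2) fails, take a shortest path $x_1,\dots,x_t$ outside $D\cup C(D)$ such that $x_1$ has a neighbour in $D$ and $x_t$ has a neighbour $y\in A_2$. Note that $x_1$ also has a non-neighbour in $D$.

If $t\ge2$, use the connectivity of $H[D]$ to choose adjacent $d,d'\in D$ with $x_1$ adjacent to $d$ and not to $d'$. Then $d'$ is an apex of the hole $d,x_1,\dots,x_t,y$, which is impossible.

If $t=1$, use the connectivity of the complement to choose such $d,d'$ nonadjacent. Let $y'\in A_2$ be a non-neighbour of $y$. Since $x_1$ is not an apex of the hole $d,y,d',y'$, it is adjacent to $y'$. Then $D\cup\{x_1\}$ is admissible, contrary to maximality. So (F2) holds, and we have a frame.

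Consider a bridge at $A_2$, and a non-neighbour $y\in A_2$ of $c_1$. By Claim 2, the set $D\cup\{o_0,c_0,c_2,o_1\}$ is complete to $c_1$ and $y$. It is connected, because $c_0$ is complete to $D$. Its complement is connected, because $o_0$ is anticomplete to $D$. So it is admissible, contrary to maximality.

Consider a bridge at $A_1=D$, and a non-neighbour $y\in D$ of $c_1$. Let $l$ be the largest index with $y$ adjacent to $o_l$. By Claim 2 we have $l\ge1$, and the clique $c_0,y,c_{l+1},\dots,c_{r+1}$ forms a bridge with $o_0,o_l,\dots,o_r$. This bridge has the same $o_0$, and has $y$ in the place of $c_1$. Since the complement of $H[D]$ is connected, repeating this step shows that $o_0$ is complete to $D$. But $o_0\notin C(D)$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:graph}}]
Take a frame without bridges, with split graph $H'$, and fix a vertex $n_f\in N_f$ for each $f$. Replacing $z_f$ by $n_f$ embeds $H'[U_f]$ as an induced subgraph of $H$. The sets $U_f\setminus K$ are pairwise anticomplete in $H'$ and $K$ is a clique. Hence every hole and every clique of $H'$ lies in some $U_f$.

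\emph{Holes.} The embeddings map each hole of $H'$ to a hole of $H$ of the same length, so $H'$ has no odd hole. A hole in $U_f$ that avoids $z_f$ is unchanged, and lies in $V_f\cup K$ with at least two vertices in $V_f$. A hole through $z_f$ misses $K$, and its image has all but one of its vertices in $V_f$. In both cases, $V_f$ contains a strict majority of the vertices of the image outside $K$. So the image determines $f$, and the map is injective.

It is not surjective. If $F$ is a single edge, $H$ has a hole with two vertices in each class. Otherwise $H$ has a hole inside $M$ with at most one vertex in each class. Neither is an image, so $H'$ has fewer holes than $H$.

\emph{Caps.} Suppose that a hole in $U_f$ has an apex in $H'$. The apex lies outside $U_f$, since $H$ has no cap. Its two neighbours on the hole therefore lie in $K$. The hole has no triangle, so it lies in $W_f\cup K$ and has no other vertex in $K$. Then $n_f$ is an apex of this hole in $H$, a contradiction.

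\emph{Suns.} Suppose that $H'$ has an induced sun, with its inner clique in $U_f$. Since $H$ is sun-free, some outer vertex $o$ lies outside $U_f$. Its two neighbours $k,k'$ in the sun lie in $K$. No other outer vertex lies in $M'\cup K$, because it would also be adjacent to both $k$ and $k'$. Consequently $z_f$ is not in the sun: it is not an outer vertex, and as an inner vertex it would have its outer neighbours in $A_f\cup K$.

If $o\notin M'$, then all vertices of the sun in $M'$ belong to $A_f$, so the sun is also induced in $H$. Hence $o\in M'$, and $o$ is complete to $K$. Then $k$ and $k'$ are the only inner vertices in $K$, so $o$ is the only outer vertex outside $U_f$. Removing $o$ leaves a bridge at $A_f$, a contradiction.
\end{proof}

\end{document}
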